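\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Ubiquity of Student Laws in the Resolvent of an Arbitrary Matrix\\ with Generic Complex Diagonal Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inside the spectrum of a Hermitian matrix, the resolvent follows a Cauchy law under very weak hypotheses. Bousseyroux, Bouchaud and Potters found that a complex Student law replaces it in the Ginibre ensemble, and asked how general this law is.

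We show that it requires no mean-field structure. Let $M=A+V$, where $A$ is an arbitrary matrix and $V$ is diagonal with i.i.d.\ complex entries. We take their density to be generic: it contains an arbitrarily small concentration of impurities with random levels, and errors are averaged over these levels. Then, at a uniformly chosen site $x$, the entry $[(z-M)^{-1}]_{xx}$ is distributed approximately as the Student mixture $g_x+\sqrt{\beta_x}\,\Omega$. Here $\Omega$ is an independent Student variable, and $g_x,\beta_x$ are read from the Hermitized resolvent at regularization $\eta$, after a diagonal change of basis. The error vanishes with $\eta$, uniformly in $A$, in its size $N$ and in $z$. The mean of $\beta_x$ gives an overlap of left and right eigenvectors. For generic disorder, we deduce the limiting law of the resolvent of periodic lattice models in every dimension, and a single explicit Student law for Gaussian or symmetric band matrices of any diverging width. Genericity is necessary for the uniform statement. For symmetric $A$ and $\eta=o(N^{-1/2})$, it can be replaced by a bounded, continuous, positive density of finite variance.
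\end{abstract}

\section{Introduction}

Let $M$ be a random $N\times N$ matrix, with resolvent
\begin{equation}
G(z)=(z-M)^{-1}.
\end{equation}
When $z$ lies inside the spectrum, the entries of $G(z)$ are sensitive to the nearest eigenvalues, and they keep fluctuating as $N$ grows. In the Hermitian case these fluctuations are nevertheless simple. Aizenman and Warzel \cite{AW} proved that if a Herglotz function with singular spectral measure has a distribution under real shifts of its argument, then this distribution is Cauchy. Its parameter is the limit of the function far from the real axis. Level repulsion plays no role, and the geometry of the model enters only through that parameter.

For $c\in\C$ and $b>0$, let $\St(c,b)$ be the complex Student law, with density
\begin{equation}
\sigma\in\C\mapsto\frac1\pi\,\frac{b}{(b+|\sigma-c|^2)^2}.
\end{equation}
It is the law of $c+\sqrt b\,\Omega$, where $\Omega\sim\St(0,1)$. Using an exact formula of Fyodorov \cite{Fy}, Bousseyroux, Bouchaud and Potters \cite{BBP} showed that, for a complex Ginibre matrix and $|z|<1$, the entry $G_{11}(z)$ converges to $\St(\bar z,1-|z|^2)$. They conjectured a Student law for all rotationally invariant ensembles, with $b$ equal to $\pi$ times the rescaled self-overlap of the eigenvectors.

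Is this law as robust as the Cauchy law? The Hermitian argument rests on bounded analytic functions on a half plane, and it has no counterpart when the poles fill a planar region. The usual substitute is the Hermitized resolvent \cite{FZ}, built from $(\eta^2+(z-M)(z-M)^*)^{-1}$. It is easy to analyze at fixed $\eta>0$, but $G(z)$ corresponds to $\eta=0$. Rogers \cite{Ro} showed that the regularization is equivalent, on average, to adding $\eta$ times a ratio of two Ginibre matrices. That is a dense perturbation, so it erases the geometry of the model. Universality theorems at the scale of individual eigenvalues, such as \cite{MO} for correlation functions and \cite{Os} for overlaps, also concern dense matrices. We know of no earlier description of the law of $G_{xx}(z)$ inside the spectrum of a non-Hermitian lattice model in dimension three, or of a band matrix of slowly growing width.

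We obtain such a description for every matrix with generic complex diagonal disorder. The mechanism is the following. As a function of one diagonal entry, $\log|\det(z-M)|^2$ is the logarithmic potential of a point mass, placed at the self-energy. As a function of the same entry, the Hermitized log-determinant is the logarithmic potential of a Student law. The Student law therefore says that two free energies have the same derivative with respect to the law of the disorder. In a suitable basis the two free energies are close for every matrix, and subharmonicity allows us to compare their derivatives.

Several ingredients come from other fields. Differentiating a free energy at generic parameters is standard for spin glasses, where convexity plays the role of subharmonicity \cite{Pa}. The comparison with fluctuations of order $\sqrt N$ in Theorem \ref{fixed} is in the spirit of Aizenman and Wehr \cite{AWe}. Our comparison of determinants uses the capacity inequalities of Anari and Oveis Gharan \cite{AOG} and of Straszak and Vishnoi \cite{SV}. Minimizing over imaginary gauge fields is also the idea behind the amoeba formula of \cite{WSW}.

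Section \ref{sec:main} states the two general theorems. Section \ref{sec:ex} applies them to lattices and band matrices, and Section \ref{sec:tails} relates the tails to the eigenvectors. After a summary, the appendix gives all the proofs.

\section{The law of the diagonal elements for an arbitrary matrix}\label{sec:main}

We consider $M=A+V$, where $V=\diag(V_1,\dots,V_N)$ has independent entries with a common density $\mu$ on $\C$ such that, for some $\kappa<\infty$,
\begin{equation}\label{H}
\sup\mu\le\kappa,\qquad \int|v|^2\mu(v)\,d^2v\le\kappa .
\end{equation}
The main case is that of a deterministic complex matrix $A$, on which nothing is assumed. The proofs also allow $A$ to be independent of $V$, with independent circular Gaussian entries of arbitrary means and variances. We call such matrices \emph{admissible}. Deterministic matrices are those with zero variances.

Two operations leave the diagonal of $G$ unchanged but affect the Hermitization, so we normalize them first. Draw an arrow $x\to y$ when $A_{xy}$ is not almost surely zero. Entries that join different strongly connected components enter no principal minor, and we set them to zero. Next, for $h\in\R^N$ viewed as a diagonal matrix, put
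\begin{equation}
Y=z-M,\qquad Y^h=e^{h/2}Ye^{-h/2},\qquad L=\log|\det Y|^2,\qquad L_{\eta,h}=\log\det\big(\eta^2+Y^h(Y^h)^*\big).
\end{equation}
Let $h_\eta$ be a deterministic vector that minimizes $\E L_{\eta,h}$, and write $Z=Y^{h_\eta}$ and $L_\eta=L_{\eta,h_\eta}$. By Lemma \ref{gauge}, $Z$ is well defined. If $A$ is deterministic and symmetric, or if its law is invariant under a transitive group of permutations of the sites, then nothing is deleted and $Z=z-M$.

The parameters of the Student law are
\begin{equation}\label{param}
g_x=\big[Z^*(\eta^2+ZZ^*)^{-1}\big]_{xx},\qquad
\beta_x=\eta^2\big[(\eta^2+ZZ^*)^{-1}\big]_{xx}\big[(\eta^2+Z^*Z)^{-1}\big]_{xx}.
\end{equation}
Take $x$ uniform in $\{1,\dots,N\}$ and $\Omega\sim\St(0,1)$, independent of each other and of $M$. We compare
\begin{equation}
P=\text{law of }\big(V_x,\,G_{xx}(z)\big)\qquad\text{and}\qquad P_\eta=\text{law of }\big(V_x,\,g_x+\sqrt{\beta_x}\,\Omega\big)
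\end{equation}
in the bounded Lipschitz distance $d$, which metrizes weak convergence.

It remains to define generic disorder. Fix a continuous probability density $\gamma$ on $\C$ that vanishes at infinity and has an exponential moment. Fix weights $p_j>0$, $j\ge0$, with sum $1$. Let $\zeta_1,\zeta_2,\dots$ be independent standard complex Gaussian variables, and set
\begin{equation}\label{generic}
\mu_\zeta(v)=p_0\,\gamma(v)+\sum_{j\ge1}p_j\,\gamma(v-\zeta_j).
\end{equation}
This is the prescribed law $\gamma$ with impurities of total concentration $1-p_0$, which may be as small as we like. Almost surely, $\mu_\zeta$ is continuous and positive, vanishes at infinity, and satisfies \eqref{H} for some $\kappa$. The levels $\zeta$ are frozen when we form $h_\eta$, $P$ and $P_\eta$. We write $\E_\zeta$ for the average over them, and $\E$ for the average at fixed $\zeta$.

\begin{theorem}\label{main}
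For the single-site density $\mu_\zeta$,
\begin{equation}
\lim_{\eta\to0}\ \sup_{N,\,A,\,z}\ \E_\zeta\, d(P,P_\eta)=0,
\end{equation}
where the supremum is over all $N\ge1$, all admissible $N\times N$ matrices $A$ and all $z\in\C$.
\end{theorem}

The next theorem needs no average over the law. It also treats the sites separately and keeps track of the neighboring potentials. In exchange, $\eta$ has to depend on $N$.

\begin{theorem}\label{fixed}
Fix an integer $\ell\ge0$ and a continuous, everywhere positive density $\mu$ satisfying \eqref{H}. Consider a sequence of admissible matrices, points $z$ and regularizations $\eta$, with $N\to\infty$, such that
\begin{equation}\label{small}
\E(L_\eta-L)^2=o(N).
\end{equation}
For each site $x$, choose a list $B_x$ of $\ell$ other distinct sites. Then
\begin{equation}
\frac1N\sum_{x=1}^N d\Big(\mathrm{law}\big(V_x,V_{B_x},G_{xx}(z)\big),\ \mathrm{law}\big(V_x,V_{B_x},g_x+\sqrt{\beta_x}\,\Omega\big)\Big)\longrightarrow0 .
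\end{equation}
Condition \eqref{small} holds for all deterministic symmetric matrices $A=A^T$ as soon as $\eta=o(N^{-1/2})$.
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item In Theorem \ref{main}, $\eta$ does not depend on $N$. A quantity that is sensitive to single eigenvalues is thus computed from a resolvent of norm at most $1/\eta$. No bound on $\|A\|$ is assumed, and no local law or estimate on the least singular value.

\item The average over $\zeta$ plays the part of the average over the energy in \cite{AW}, and it cannot be removed. Fix $\mu$ and $z$, and let $A$ be $t$ times the cyclic shift. Then $\det Y=\prod_y(z-V_y)-t^N$, so
\[
G_{xx}^{-1}=z-V_x-t^N\prod_{y\ne x}(z-V_y)^{-1}.
\]
Take $\log t=\E\log|z-V_1|\pm N^{-1/4}$. As $N\to\infty$, $G_{xx}$ tends to $0$ for one sign and to $1/(z-V_x)$ for the other. At fixed $\eta$, the parameters \eqref{param} for the two signs differ by $o(1)$. Hence, for every fixed $\mu$, $\sup_{N,A}d(P,P_\eta)$ stays bounded away from zero as $\eta\to0$.

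\item In general $P_\eta$ is a mixture, because $(g_x,\beta_x)$ depends on the disorder around $x$. The next section gives models in which it reduces to one Student law, given $V_x$.

\item Theorem \ref{fixed} allows $N\eta\to\infty$. A local law at a single scale below $N^{-1/2}$ is then enough to determine the law of $G_{xx}$ for a symmetric matrix.
\end{itemize}

\section{Lattice models and band matrices}\label{sec:ex}

Since the error in Theorem \ref{main} is uniform in $N$, the limits $N\to\infty$ and $\eta\to0$ can be exchanged.

\begin{corollary}\label{lattice}
Let $t:\Z^D\to\C$ have finite support, with $D\ge1$, and let $A_{xy}=t(x-y)$ on the torus $(\Z/n\Z)^D$. Take the density $\mu_\zeta$ and fix $z$. Define $g_0^\infty$ and $\beta_0^\infty$ by \eqref{param}, with $Z$ replaced by the operator $z-A-V$ on $\ell^2(\Z^D)$. Then
\begin{equation}
\lim_{n\to\infty}\mathrm{law}\big(V_0,G_{00}(z)\big)=\lim_{\eta\to0}\mathrm{law}\big(V_0,\ g^\infty_0+\sqrt{\beta^\infty_0}\,\Omega\big),
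\end{equation}
where both limits exist in probability with respect to $\zeta$.
\end{corollary}

This covers the Anderson and Hatano--Nelson \cite{HN} models with a generic complex potential. It holds in every dimension and at every strength of the disorder, and one does not need to know whether the eigenvectors are localized.

The limit is explicit when the hopping is spread over many sites. On a discrete torus with $N$ sites, let $s_{xy}=s(x-y)\ge0$, where $s$ is even, $s(0)=0$, $\sum_ys(y)=1$, and $s_*=\max s\to0$. We consider two models, both independent of $V$.
\begin{enumerate}
\item[(a)] The $A_{xy}$ are independent centered circular Gaussian variables of variances $s_{xy}$. We put $\tau=0$.
\item[(b)] $A_{xy}=A_{yx}=\sqrt{s_{xy}}\,\xi_{xy}$. Up to this symmetry, the $\xi_{xy}$ are independent copies of a fixed real or complex variable $\xi$ with $\E\xi=0$, $\E|\xi|^2=1$ and $\E|\xi|^4<\infty$. We put $\tau=\E\xi^2$.
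\end{enumerate}

\begin{theorem}\label{band}
Fix $z\in\C$. For every continuous positive density $\mu$ satisfying \eqref{H}, the system
\begin{equation}\label{system}
\int\frac{\mu(v)\,d^2v}{b+|z-v-c|^2}=1,\qquad c=\tau\int\frac{\overline{z-v-c}}{b+|z-v-c|^2}\,\mu(v)\,d^2v
\end{equation}
has exactly one solution $(c,b)\in\C\times(0,\infty)$. In the two regimes below,
\begin{equation}\label{limit}
\big(V_x,\,G_{xx}(z)\big)\xrightarrow{\ \mathcal L\ }\Big(V_1,\ \frac1{z-V_1-\Sigma}\Big),\qquad \Sigma\sim\St(c,b)\text{ independent of }V_1 .
\end{equation}
\begin{itemize}
\item Regime (1): model (a) or (b), any profile as above, and $\mu=\mu_\zeta$. The laws converge in probability with respect to $\zeta$.
\item Regime (2): model (b), the flat profile $s_{xy}=1/(N-1)$ for $x\ne y$, and any fixed $\mu$ as above.
\end{itemize}
\end{theorem}

\paragraph{Remarks}
\begin{itemize}
\item Given $V_x=v$, the limit of $G_{xx}$ is $\St\big(\bar\theta/(b+|\theta|^2),\,b/(b+|\theta|^2)^2\big)$ with $\theta=z-v-c$. Setting formally $\tau=0$ and $\mu=\delta_0$, with $|z|<1$, gives $b=1-|z|^2$ and the Ginibre law of \cite{BBP}.
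\item In Regime (1) the bandwidth may grow arbitrarily slowly. In one dimension the eigenvectors are then expected to be localized, yet the law is the same as for a dense matrix. For $\tau=0$ it is also the same with or without the symmetry $A=A^T$. As with the Cauchy law, neither the geometry nor the symmetry class appears.
\end{itemize}

\section{Tails and eigenvector overlaps}\label{sec:tails}

The eigenvalues $\lambda_k$ of $M$ are almost surely simple. Let $R_k$ and $L_k$ be right and left eigenvectors, normalized by $\sum_xL_k(x)R_k(x)=1$. We define a density $\cI$ on $\C$ by
\begin{equation}
\int f(z)\,\cI(z)\,d^2z=\frac1N\,\E\sum_kf(\lambda_k)\sum_x|L_k(x)R_k(x)|^2 .
\end{equation}
The weight of $\lambda_k$ is $\sum_x|\partial\lambda_k/\partial V_x|^2$, its squared sensitivity to the potential. It is the site-resolved form of the self-overlap $\|L_k\|^2\|R_k\|^2$ of Chalker and Mehlig \cite{CM}. For a rotationally invariant matrix, its mean is asymptotically that of the self-overlap divided by $N$, when the latter is of order $N$.

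\begin{theorem}\label{tails}
Let $\mu$ be continuous, vanish at infinity and satisfy \eqref{H}. Then $\cI$ is continuous, and at a uniformly chosen site
\begin{equation}
\Prob\big(|G_{xx}(z)|\ge r\big)=\frac{\pi\cI(z)+o(1)}{r^2}\qquad(r\to\infty),
\end{equation}
uniformly in $N$, $A$ and $z$. Moreover, for $\mu=\mu_\zeta$,
\begin{equation}\label{overlap}
\lim_{\eta\to0}\ \sup_{N,\,A,\,z}\ \E_\zeta\Big|\pi\cI(z)-\frac1N\sum_x\E\beta_x\Big|=0 .
\end{equation}
\end{theorem}

Janik, N\"orenberg, Nowak, Papp and Zahed \cite{JN} obtained diagrammatically, for mean-field models, the rule that the overlap is a product of two diagonal entries of the Hermitized resolvent. Equation \eqref{overlap} proves a local form of this rule for an arbitrary geometry. It is also the counterpart, for diagonal disorder, of the relation between the Student parameter and the overlap conjectured in \cite{BBP}.

\section{Summary}

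\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Matrix $A$}&\textbf{Disorder}&\textbf{Law of $G_{xx}(z)$}&\textbf{Result}\\\hline
arbitrary&generic&Student mixture, $\eta\to0$ uniformly in $N$&Theorem \ref{main}\\\hline
symmetric&fixed, positive&Student mixture, $\eta=o(N^{-1/2})$&Theorem \ref{fixed}\\\hline
periodic lattice&generic&limit of infinite-volume mixtures&Corollary \ref{lattice}\\\hline
band, models (a), (b)&generic&one Student law, given $V_x$&Theorem \ref{band}\\\hline
symmetric Wigner&fixed, positive&one Student law, given $V_x$&Theorem \ref{band}\\\hline
\end{tabular}
\end{center}

Our hypothesis is diagonal disorder, so we do not prove the conjecture of \cite{BBP} in its rotationally invariant form, and we do not address their second conjecture, on the trace. Two questions remain on the lattice. We prove that the mixtures in Corollary \ref{lattice} converge, but not that the random parameters $(g_0^\infty,\beta_0^\infty)$ themselves do. We also do not know whether that corollary holds for every fixed density.

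\appendix
\section{Appendix}

\subsection{Reminders}

Averaging over circles, and then differentiating in $w$, gives
\begin{equation}\label{pot}
\int\log|w-\sigma|^2\,\St(c,b)(d\sigma)=\log\big(b+|w-c|^2\big),\qquad
\int\frac{\St(c,b)(d\sigma)}{w-\sigma}=\frac{\overline{w-c}}{b+|w-c|^2}.
\end{equation}
A change of variables (see the last lemma of \cite{BBP}) gives
\begin{equation}\label{inv}
W\sim\St(\theta,b)\quad\Longrightarrow\quad \frac1W\sim\St\Big(\frac{\bar\theta}{b+|\theta|^2},\frac b{(b+|\theta|^2)^2}\Big).
\end{equation}
Under \eqref{H}, we have
\begin{equation}\label{neg}
\sup_{c\in\C}\int\big(|v-c|^{-1}+|v-c|^{-3/2}\big)\mu(v)\,d^2v\le C_\kappa .
\end{equation}

For diagonal matrices $a$ and $a'$, expansion along the diagonal gives
\begin{equation}\label{expand}
p(a,a'):=\det\begin{pmatrix}a&Y\\-Y^*&a'\end{pmatrix}=\sum_{|S|=|T|}\ \prod_{x\in S}a_x\prod_{y\in T}a'_y\ |\det Y_{S^c,T^c}|^2 .
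\end{equation}
In particular, with $h(S)=\sum_{x\in S}h_x$,
\begin{equation}\label{expandh}
e^{L_{\eta,h}}=p(\eta e^{-h},\eta e^{h})=\sum_{|S|=|T|}\eta^{2|S|}e^{h(T)-h(S)}|\det Y_{S^c,T^c}|^2 .
\end{equation}

A real polynomial is \emph{stable} if it is zero, or if it does not vanish when all its variables have positive imaginary parts. We use three facts.
\begin{itemize}
\item Setting a variable to a real value preserves stability \cite[Fact 2.4]{AOG}.
\item For $\eta>0$, the operator $1-\eta\,\partial_i\partial_j$ preserves stability. This is \cite[Lemma 2.6]{AOG}, after rescaling a variable.
\item A stable polynomial $f$ that is affine in each variable satisfies $\partial_if\,\partial_jf\ge f\,\partial_i\partial_jf$ at all real points \cite[Theorem 5.6]{Br}.
\end{itemize}

The proofs rely on three lemmas, which are proved independently in Section \ref{sec:lemmas}. Lemma \ref{site} defines the self-energy $\Sigma_x$ and the Student variable $\Sigma'_x=c_x+\sqrt{b_x}\,\Omega$. Lemma \ref{gauge} concerns $h_\eta$, and Lemma \ref{det} compares $L_\eta$ with $L$.

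\subsection{Proof of Theorem \ref{main}}

Take any sequence of data $(N,A,z,\eta)$ with $\eta\to0$. It suffices to prove that $d(P,P_\eta)\to0$ in probability with respect to $\zeta$. Since $z$ can be absorbed into $A$, we may assume that it is constant along the sequence.

Let $\nu$ and $\nu_\eta$ be the laws of $\Sigma_x$ and $\Sigma'_x$ at a uniform site, viewed as measures on the Riemann sphere $\hat\C$. They depend on $\zeta$. By Lemma \ref{site}, $P$ and $P_\eta$ are the images of $\mu_\zeta\otimes\nu$ and $\mu_\zeta\otimes\nu_\eta$ under
\[
(v,\sigma)\mapsto\big(v,\,1/(z-v-\sigma)\big).
\]
This map is continuous into $\C\times\hat\C$, and the set $\{v+\sigma=z\}$ is null for any such product measure. So the image law is a continuous function on the compact space of probability measures on $\hat\C$, hence a uniformly continuous one. It is therefore enough to show that
\begin{equation}\label{goal}
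\nu-\nu_\eta\longrightarrow0\quad\text{weakly on }\hat\C,\text{ in probability with respect to }\zeta .
\end{equation}

\paragraph{Step 1: the derivatives of the free energies.}
Write $V_x=\omega_x+\zeta_{J_x}$ with $\zeta_0=0$. Here the $\omega_x$ have density $\gamma$, $\Prob(J_x=j)=p_j$, and all these variables are independent. Fix $j\ge1$, and fix the other levels so that $\sum_{i\ne j}p_i|\zeta_i|^2<\infty$. As functions of $w=\zeta_j$, define
\[
f_0(w)=\frac1N\,\E L,\qquad F(w,h)=\frac1N\,\E L_{\eta,h},\qquad f_\eta(w)=\min_hF(w,h).
\]
Let $k(u)=\int\gamma(v)(u-v)^{-1}d^2v$. This function is continuous, vanishes at infinity, and satisfies $\bar\partial k=\pi\gamma$.

For almost every realization, $L$ is twice the logarithm of the modulus of a nonzero polynomial in $w$. Its distributional derivative is $\partial_wL=-\sum_{x:J_x=j}G_{xx}$. By \eqref{neg} applied to $\gamma$, we may take expectations. Since $\Sigma_x$ is independent of $(\omega_x,J_x)$, we find that $f_0$ is subharmonic, with
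\begin{equation}\label{d0}
\partial_wf_0=-p_j\int k(z-w-\sigma)\,\nu(d\sigma).
\end{equation}

The matrix in \eqref{expand}, with $a=\eta e^{-h}$ and $a'=\eta e^h$, has Hermitian part $\diag(a,a')$. Its inverse thus has norm at most $\eta^{-1}e^{\|h\|_\infty}$, and we can differentiate $F$ under the expectation any number of times. By Lemma \ref{gauge} and the implicit function theorem, the minimizer $h_\eta(w)$, normalized to have sum zero on each component, is smooth in $w$. As it is a critical point, $\partial_wf_\eta=(\partial_wF)(w,h_\eta(w))$. Lemma \ref{site} and \eqref{pot} give
\[
\partial_{V_x}L_{\eta,h}\big|_{h=h_\eta}=-g_x=-\E_\Omega\,(z-V_x-\Sigma'_x)^{-1}.
\]
The vector $h_\eta$ is deterministic at fixed $\zeta$, so $\Sigma'_x$ is independent of $(\omega_x,J_x)$. Therefore
\begin{equation}\label{d1}
\partial_wf_\eta=-p_j\int k(z-w-\sigma)\,\nu_\eta(d\sigma).
\end{equation}
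In particular, $|\nabla f_0|$ and $|\nabla f_\eta|$ are at most $2\|k\|_\infty$.

\paragraph{Step 2: $f_\eta$ is subharmonic.}
This is an instance of Kiselman's minimum principle \cite{Ki}, which we check directly. Fix $w_0$, and let $H(w)$ be the first-order Taylor polynomial of $h_\eta$ at $w_0$. Each coordinate of $H$ is real and affine, so it is the real part of a holomorphic function. By \eqref{expandh}, $\exp L_{\eta,H(w)}$ is a sum of squared moduli of holomorphic functions of $w$. Hence $F(w,H(w))$ is subharmonic. Because $h_\eta(w)$ is a critical point,
\[
F(w,H(w))-f_\eta(w)=O\big(|H(w)-h_\eta(w)|^2\big)=O\big(|w-w_0|^4\big).
\]
It follows that $\Delta f_\eta(w_0)\ge0$.

\paragraph{Step 3: the gradients are close.}
Fix $R$, and a smooth function $0\le\chi\le1$ that equals $1$ on $\{|w|\le R\}$ and is supported in $\{|w|\le R+1\}$. For $|w|\le R+2$, condition \eqref{H} holds with a single $\kappa$. By Lemma \ref{det}, the difference $\phi=f_\eta-f_0$ then satisfies $0\le\phi\le\delta$ on this disc, where $\delta\to0$ along our sequence. By Step 2, $-\Delta\phi\le\Delta f_0$, and $\Delta f_0\ge0$. Integration by parts gives
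\begin{equation}
\int\chi|\nabla\phi|^2=\frac12\int\phi^2\Delta\chi-\int\chi\,\phi\,\Delta\phi
\le\frac{\delta^2}2\int|\Delta\chi|-\delta\int\nabla\chi\cdot\nabla f_0\le C_R(\delta^2+\delta).
\end{equation}
To justify this, mollify $f_0$ and $f_\eta$, which preserves all the bounds used, and pass to the limit.

Set $\Psi_\zeta(u)=\int k(z-u-\sigma)\,(\nu-\nu_\eta)(d\sigma)$. By \eqref{d0} and \eqref{d1}, $\partial_w\phi=p_j\Psi_\zeta(\zeta_j)$. This quantity is bounded and $R$ is arbitrary. Integrating over the other levels by dominated convergence, we obtain
\begin{equation}\label{each}
\E_\zeta|\Psi_\zeta(\zeta_j)|^2\longrightarrow0\qquad\text{for each }j\ge1 .
\end{equation}

\paragraph{Step 4: identification.}
From any subsequence, extract a further one along which $\Psi_\zeta(\zeta_j)\to0$ almost surely for all $j$. Fix a $\zeta$ for which this holds and $\{\zeta_j\}$ is dense in $\C$. Let $(\nu_*,\nu_*')$ be any limit point of $(\nu,\nu_\eta)$, and let $\rho$ be the restriction of $\nu_*-\nu'_*$ to $\C$. Since $k$ is continuous and vanishes at infinity, $k*\rho$ is continuous and vanishes at every point $z-\zeta_j$. Thus $k*\rho=0$, and applying $\bar\partial$ gives $\gamma*\rho=0$. The Fourier transform of $\gamma$ is real analytic and not identically zero, so $\rho=0$. Both measures have mass one on $\hat\C$, hence $\nu_*=\nu'_*$. This proves \eqref{goal}. \qed

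\subsection{Proof of Theorem \ref{fixed}}

Again we may assume that $z$ is constant. Take real functions $\psi\in C_c^\infty(\C)$ and $\chi\in C_b(\C^\ell)$. The function $\varphi=\Delta\psi/\mu$ is bounded and has mean zero under $\mu$. Put $T_x=\varphi(V_x)\chi(V_{B_x})$. We integrate over $V_x$ first, using Lemma \ref{site}, \eqref{pot} and $\Delta\log|v|^2=4\pi\delta_0$. This gives the exact identity
\begin{equation}
\E\big[T_x(L_\eta-L)\big]=4\pi\,\E\Big[\chi(V_{B_x})\big(\psi(z-\Sigma'_x)-\psi(z-\Sigma_x)\big)\Big].
\end{equation}
Since $T_y$ has mean zero with respect to $V_y$, we have $\E T_xT_y=0$ unless $y\in B_x\cup\{x\}$. Hence $\|\sum_x\pm T_x\|_2\le C\sqrt N$ for every choice of signs. By the Cauchy--Schwarz inequality and \eqref{small},
\[
\frac1N\sum_x\Big|\E\Big[\chi(V_{B_x})\big(\psi(z-\Sigma'_x)-\psi(z-\Sigma_x)\big)\Big]\Big|\le\frac{C\,\|L_\eta-L\|_2}{\sqrt N}\longrightarrow0 .
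\]
The laws on $\C^\ell\times\hat\C$ with first marginal $\mu^{\otimes\ell}$ form a compact set, and these test functions separate them. Given $\varepsilon>0$, finitely many of the tests therefore control the distance between two such laws up to $\varepsilon$. So the laws of $(V_{B_x},\Sigma_x)$ and $(V_{B_x},\Sigma'_x)$ are asymptotically equal for all but $o(N)$ sites. Both pairs are independent of $V_x$, and we conclude by the continuous map used in the previous proof.

Now let $A$ be deterministic and symmetric. Then $Z=Y$ and $Y^*Y=\overline{YY^*}$, so the two diagonal entries in the definition of $\beta_x$ are equal. Consequently
\begin{equation}\label{wegner}
\eta\big[(\eta^2+YY^*)^{-1}\big]_{xx}=\sqrt{\beta_x},\qquad \partial_\eta L_\eta=2\sum_x\sqrt{\beta_x}.
\end{equation}
Lemma \ref{site} gives $\E\beta_x\le\pi\kappa$ for every $\eta$. By Minkowski's inequality, $\|L_\eta-L\|_2\le2\sqrt{\pi\kappa}\,N\eta$, which is $o(\sqrt N)$ when $\eta=o(N^{-1/2})$. \qed

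\subsection{Proof of Corollary \ref{lattice}}

Translations act transitively on the torus, so $Z=Y$ and all sites have the same law. On $\Z^D$, the operator $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ is a bounded perturbation of a self-adjoint operator acting site by site. It is therefore self-adjoint, and finitely supported vectors form a core. Build the tori from the same variables $V_x$. The finite-volume operators converge on this core, hence in the strong resolvent sense. Thus $(g_0,\beta_0)\to(g_0^\infty,\beta_0^\infty)$ almost surely at each fixed $\eta$.

Let $P_\eta^\infty$ be the resulting limit of $P_\eta$. Theorem \ref{main} gives
\[
\lim_{\eta\to0}\limsup_{n\to\infty}\E_\zeta\,d(P,P^\infty_\eta)=0 .
\]
By the triangle inequality, both families are Cauchy for the complete metric $\E_\zeta\,d$, and they have the same limit. \qed

\subsection{Proof of Theorem \ref{band}}

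In both models we take $Z=Y$. In model (a) this is the choice made in Section \ref{sec:main}, by transitivity. In model (b) we apply Theorems \ref{main} and \ref{fixed} conditionally on $A$. Their conclusions are uniform in $A$ and $d$ is convex, so they survive the average over $A$. What remains is to compute $P_\eta$. The computation is the usual cavity argument; compare \cite{Ro} for the flat profile.

\paragraph{Step 1: the cavity equation.}
Arrange $\cH=\left(\begin{smallmatrix}\eta&Y\\-Y^*&\eta\end{smallmatrix}\right)$ in $2\times2$ blocks indexed by the sites. For $y\ne x$, we have $\cH_{xy}=\left(\begin{smallmatrix}0&-A_{xy}\\\overline{A_{yx}}&0\end{smallmatrix}\right)=-\cH_{yx}^*$. Let $\cG=\cH^{-1}$, and let $\cG^{(x)}$ be the inverse with the site $x$ removed. Both have norm at most $1/\eta$. Schur's formula reads
\[
\cG_{xx}=(\cH_{xx}+Q_x)^{-1},\qquad Q_x=\sum_{y,y'\ne x}\cH_{xy}\,\cG^{(x)}_{yy'}\,\cH_{xy'}^* .
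\]
The blocks $\cH_{xy}$, $y\ne x$, are independent, centered and independent of $\cG^{(x)}$. For a fixed $2\times2$ matrix $m$,
\[
\E\,\cH_{xy}\,m\,\cH_{xy}^*=s_{xy}\,\cS[m],\qquad \cS[m]=\begin{pmatrix}m_{22}&-\tau m_{21}\\-\bar\tau m_{12}&m_{11}\end{pmatrix}.
\]
The conditional variance of $Q_x$ is at most $C\sum_{y,y'}s_{xy}s_{xy'}\|\cG^{(x)}_{yy'}\|^2$. The identity $\cG+\cG^*=2\eta\,\cG\cG^*$ also holds for $\cG^{(x)}$, and gives $\sum_{y'}\|\cG^{(x)}_{yy'}\|^2\le\eta^{-1}\tr\cG^{(x)}_{yy}$. Finally, $\cG-\cG^{(x)}$ has rank at most $2$ and norm at most $2/\eta$. Together these facts give
\begin{equation}\label{cavity}
\E\Big\|Q_x-\sum_ys_{xy}\cS[\cG_{yy}]\Big\|^2\le\frac{Cs_*}\eta\max_{y\ne x}\E\tr\cG^{(x)}_{yy}+\frac{Cs_*^2}{\eta^2}.
\end{equation}

\paragraph{Step 2: fixed $\eta$.}
The right side of \eqref{cavity} tends to zero. For large $\eta$, the map $q\mapsto\cS[\E(\cH_{xx}+q)^{-1}]$ is a contraction on the matrices with nonnegative Hermitian part. Let $q$ be its fixed point. By translation invariance, $e=(\E\|Q_x-q\|^2)^{1/2}$ does not depend on $x$. We have $\|\cG_{yy}-(\cH_{yy}+q)^{-1}\|\le\eta^{-2}\|Q_y-q\|$, and the matrices $(\cH_{yy}+q)^{-1}$ are i.i.d. So \eqref{cavity} and the law of large numbers give $e\le C\eta^{-2}e+o(1)$. Hence $e\to0$ for large $\eta$.

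The matrix $Q_x$ is analytic in $\operatorname{Re}\eta>0$, with $L^2$ norm at most $C/\operatorname{Re}\eta$. Put $\mathring Q=Q_x-\E Q_x$, and apply Vitali's theorem to $\E Q_x$ and to $\E\tr\mathring Q(\eta)\mathring Q(\bar\eta)^*$. This shows that $Q_x$ has a deterministic limit $q$ for every $\eta>0$. By \eqref{cavity}, the limit solves the same fixed point equation. By the proof of Lemma \ref{site}, $\eta+q=\left(\begin{smallmatrix}r&-c\\\bar c&r'\end{smallmatrix}\right)$ with $r,r'\ge\eta$. The two diagonal equations force $r=r'$. With
\[
I(r,c)=\int\frac{\mu(v)\,d^2v}{r^2+|z-v-c|^2},\qquad K(r,c)=\int\frac{\overline{z-v-c}}{r^2+|z-v-c|^2}\,\mu(v)\,d^2v,
\]
the fixed point equation becomes
\begin{equation}\label{etasystem}
r=\eta+r\,I(r,c),\qquad c=\tau K(r,c).
\end{equation}
Thus $(c_x,b_x)\to(c,r^2)$ in probability at fixed $\eta$.

\paragraph{Step 3: the limit $\eta\to0$.}
By \eqref{neg}, $|K|\le C_\kappa$. Since $\mu$ is continuous and positive, $I(r,c)\to\infty$ as $r\to0$, locally uniformly in $c$. So
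\[
\mathcal K=\{(r,c):\ 0<r\le3,\ |c|\le C_\kappa+1,\ I(r,c)\le2\}
\]
is a compact subset of $(0,\infty)\times\C$. For $\eta\le1$, equation \eqref{etasystem} implies $I\le1$ and $r\le\eta+1/r$, so $(r,c)\in\mathcal K$. Every limit point as $\eta\to0$ solves \eqref{system} with $b=r^2$. This proves existence.

For uniqueness, let $(c_i,b_i)$, $i=1,2$, be two solutions. Let $q_i$ be the corresponding matrices, and let $m_i=(\cH_{xx}+q_i)^{-1}$ at $\eta=0$. These matrices and their differences have the form $\left(\begin{smallmatrix}u&-\bar g\\g&u\end{smallmatrix}\right)$ with $u$ real. Such a matrix has squared norm $u^2+|g|^2$, and $\cS$ does not increase this norm because $|\tau|\le1$. Hence
\[
\|q_1-q_2\|\le\E\|m_1-m_2\|\le\|q_1-q_2\|\ \E\big[\|m_1\|\,\|m_2\|\big].
\]
Now $\|m_i\|^{-2}=b_i+|z-V_x-c_i|^2$, and $\E\|m_i\|^2=1$ by \eqref{system}. If the solutions differ, then $\|m_1\|$ and $\|m_2\|$ are not almost surely equal. The last expectation is then strictly less than $1$, which is a contradiction.

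So $P_\eta$ tends to the law in \eqref{limit} as $N\to\infty$ and then $\eta\to0$. With Theorem \ref{main}, this proves Regime (1).

\paragraph{Step 4: Regime (2).}
We repeat the computation down to $\eta\approx N^{-2/3}$. By symmetry, $m=N^{-1}\sum_y\cG_{yy}=\left(\begin{smallmatrix}u&-\bar g\\g&u\end{smallmatrix}\right)$ with $u>0$. By \eqref{wegner} and Lemma \ref{site}, $\E\tr\cG^{(x)}_{yy}\le2\sqrt{\pi\kappa}$. So for $N^{-2/3}\le\eta\le1$, inequality \eqref{cavity} shows that $e_x=\|Q_x-\cS[m]\|$ satisfies $\E e_x\le CN^{-1/6}$. Also $\|\cG_{xx}\|\le|z-V_x-c_x|^{-1}$, so $\E\|\cG_{xx}\|^{3/2}\le C$ by \eqref{neg}.

Fix $\varepsilon>0$. On the event $\{u\ge\varepsilon\}$, we have $\|(\cH_{xx}+\cS[m])^{-1}\|\le1/\varepsilon$, and therefore
\[
\big\|\cG_{xx}-(\cH_{xx}+\cS[m])^{-1}\big\|\le C_\varepsilon\big(1+\|\cG_{xx}\|\big)\min(e_x,1).
\]
By H\"older's inequality, the right side has mean $O(N^{-1/18})$. We average over $x$, and apply Markov's inequality at each of the $O(\log N)$ dyadic values of $\eta$ in our range. With probability tending to one, at each such value for which $u\ge\varepsilon$,
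\[
m=\frac1N\sum_x(\cH_{xx}+\cS[m])^{-1}+o(1),\qquad\text{and in particular}\quad\|m\|\le2/\varepsilon .
\]
The summands are bounded and Lipschitz in $(r,c)=(\eta+u,\tau g)$ on a compact set. The uniform law of large numbers then gives, with errors uniform over these scales,
\begin{equation}\label{approx}
u=r\,I(r,c)+o(1),\qquad c=\tau K(r,c)+o(1).
\end{equation}
As in Step 3, this forces $(r,c)\in\mathcal K$ for large $N$. Hence $u\ge u_0:=\frac12\min_{\mathcal K}rI>0$, and $u_0$ does not depend on $\varepsilon$.

At $\eta=1$, Jensen's inequality gives $u\ge(1+N^{-1}\tr YY^*)^{-1}$, which exceeds a positive constant with probability tending to one. Choose $\varepsilon$ smaller than this constant and than $u_0/2$. Halving $\eta$ divides $u$ by at most $2$. By induction, $u\ge\varepsilon$ and \eqref{approx} hold at every dyadic scale down to $N^{-2/3}$.

At the last scale, compactness and uniqueness show that $(c,r^2)$ converges in probability to the solution of \eqref{system}. Since $e_x\to0$, so does $(c_x,b_x)$. This scale is $o(N^{-1/2})$, and Theorem \ref{fixed} with $\ell=0$ completes the proof. \qed

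\subsection{Proof of Theorem \ref{tails}}

The discriminant of the characteristic polynomial is a nonzero polynomial in $V$, so the eigenvalues are almost surely simple. Condition on everything except $V_x$. Then
\[
G_{xx}(\lambda)=\sum_k\frac{L_k(x)R_k(x)}{\lambda-\lambda_k}=\frac1{\Phi(\lambda)-V_x},\qquad\Phi(\lambda)=\lambda-\Sigma_x(\lambda),
\]
where $\Phi$ is a nonconstant rational function. The eigenvalues with $L_k(x)R_k(x)\ne0$ are the solutions of $\Phi(\lambda)=V_x$, and the corresponding residues are $1/\Phi'(\lambda)$. The change of variables $v=\Phi(\lambda)$ has Jacobian $|\Phi'|^2$, so for $f\ge0$
\[
\E_{V_x}\sum_kf(\lambda_k)|L_k(x)R_k(x)|^2=\int\mu(v)\sum_{\Phi(\lambda)=v}\frac{f(\lambda)}{|\Phi'(\lambda)|^2}\,d^2v=\int f(\lambda)\,\mu(\Phi(\lambda))\,d^2\lambda .
\]
Thus $\cI(z)=N^{-1}\sum_x\E\mu(z-\Sigma_x(z))=\int\mu(z-\sigma)\,\nu(d\sigma)$. This is continuous in $z$ by dominated convergence.

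At a uniform site, $1/G_{xx}(z)$ has density $u\mapsto\int\mu(z-\sigma-u)\,\nu(d\sigma)$. Integrating over $|u|\le1/r$ gives the tail, with an error controlled by the modulus of continuity of $\mu$.

Finally, Lemma \ref{site} gives $N^{-1}\sum_x\E\beta_x=\pi\int\mu(z-\sigma)\,\nu_\eta(d\sigma)$. The function $\mu_\zeta(z-\cdot)$ is continuous on $\hat\C$ and bounded by $\sup\gamma$. So \eqref{overlap} follows from \eqref{goal}. \qed

\subsection{Lemmas}\label{sec:lemmas}

\begin{lemma}\label{site}
For each site $x$ there are random variables $\Sigma_x,c_x\in\C$ and $b_x>0$, which are functions of $A$ and $(V_y)_{y\ne x}$, with the following properties. Put $\theta_x=z-V_x-c_x$. Then
\[
G_{xx}=\frac1{z-V_x-\Sigma_x},\qquad g_x=\frac{\bar\theta_x}{b_x+|\theta_x|^2},\qquad\beta_x=\frac{b_x}{(b_x+|\theta_x|^2)^2},
\]
and neither $L-\log|z-V_x-\Sigma_x|^2$ nor $L_\eta-\log(b_x+|\theta_x|^2)$ depends on $V_x$.

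Let $\Sigma'_x=c_x+\sqrt{b_x}\,\Omega$. Given $M$, the variables $g_x+\sqrt{\beta_x}\,\Omega$ and $1/(z-V_x-\Sigma'_x)$ have the same law. Moreover, $\E\beta_x=\pi\,\E\mu(z-\Sigma'_x)\le\pi\kappa$.
\end{lemma}

\begin{proof}
All principal minors of $Y$ are almost surely nonzero, and Schur's formula gives the statements on $G_{xx}$ and $L$. For the others, let $\cH=\left(\begin{smallmatrix}\eta&Z\\-Z^*&\eta\end{smallmatrix}\right)$. Then $\det\cH=e^{L_\eta}$ and
\[
\cH^{-1}=\begin{pmatrix}\eta(\eta^2+ZZ^*)^{-1}&-Z(\eta^2+Z^*Z)^{-1}\\Z^*(\eta^2+ZZ^*)^{-1}&\eta(\eta^2+Z^*Z)^{-1}\end{pmatrix}.
\]
Consider the Schur complement of $\cH$ on the two coordinates of the site $x$. The matrix $\diag(1,-1)\cH$ is Hermitian, and $V_x$ enters only through $Z_{xx}=z-A_{xx}-V_x$. So the complement has the form
\[
\begin{pmatrix}r&\theta_x\\-\bar\theta_x&r'\end{pmatrix},
\]
with $r,r'$ real and $r,r',c_x$ independent of $V_x$. The Hermitian part of $\cH$ is $\eta$, so that of the complement is at least $\eta$. Hence $r,r'\ge\eta$. Put $b_x=rr'$. The determinant of the complement gives the statement on $L_\eta$, and its inverse gives the formulas for $g_x$ and $\beta_x$.

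The equality of laws is \eqref{inv}. For the last claim, note that $\beta_x/\pi$ is the density of $\St(c_x,b_x)$ at $z-V_x$, and integrate over $V_x$.
\end{proof}

\begin{lemma}\label{gauge}
The function $h\mapsto\E L_{\eta,h}$ is convex, and it is unchanged when a constant is added to $h$ on a strongly connected component. Modulo such constants, its Hessian is positive definite and it has a unique minimizer. If $A$ is deterministic and symmetric, or has a law invariant under a transitive permutation group, then no entry is deleted and $h=0$ is a minimizer.
\end{lemma}

\begin{proof}
After the deletion, $Y$ is block diagonal, so we may assume that there is one component. By \eqref{expandh}, the second derivative of $L_{\eta,h}$ in a direction $\xi$ is the variance of $\xi(T)-\xi(S)$ under the normalized weights of that sum. The terms of positive weight include $S^c=T^c=\emptyset$, with value $0$. For each arrow $x\to y$, they include $S^c=\{x\}$, $T^c=\{y\}$, with value $\xi_x-\xi_y$. The variance is thus positive unless $\xi$ is constant.

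The same terms give $\E L_{\eta,h}\ge\max_{x\to y}(h_x-h_y)-C$, with $C$ independent of $h$. By strong connectivity, this maximum is at least $(\max h-\min h)/N$. So a minimizer exists, and it is unique modulo constants.

If $A$ is symmetric, no arrow joins two components, and $L_{\eta,h}=L_{\eta,-h}$. Convexity then shows that $0$ is a minimizer. In the transitive case, some component has no outgoing arrow, hence none has. Averaging a minimizer over the group gives a constant minimizer.
\end{proof}

\begin{lemma}\label{det}
There is a constant $C$, depending only on $\kappa$, such that for all admissible $A$, all $z$ and all $0<\eta\le e^{-128}$,
\[
0\le\E(L_\eta-L)\le\frac{CN}{\sqrt{\log(1/\eta)}} .
\]
\end{lemma}

\begin{proof}
The lower bound is the term $S=T=\emptyset$ of \eqref{expandh}. For the upper bound, we first let $h$ depend on the disorder, and then remove this dependence.

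\emph{Step 1: a deterministic inequality.} For every matrix $Y$ and every $\eta>0$,
\begin{equation}\label{capacity}
\inf_he^{L_{\eta,h}}\le(1+\eta)^N\sum_{R\subset\{1,\dots,N\}}\eta^{|R|}\,|\det Y_{R^c,R^c}|^2 .
\end{equation}
This is a capacity inequality of the type proved in \cite{AOG,SV}. Starting from the polynomial $p_0=p$ of \eqref{expand}, define
\[
p_x=(1+\eta\,\partial_{a_x}\partial_{a'_x})\,p_{x-1}\big|_{a_x=a'_x=0},\qquad x=1,\dots,N .
\]
These polynomials have nonnegative coefficients, and $p_N$ is the sum in \eqref{capacity}. The polynomial
\[
p(a,-a')=(-1)^N\det\begin{pmatrix}a&Y\\Y^*&a'\end{pmatrix}
\]
is stable, because a Hermitian matrix plus a diagonal matrix with positive imaginary part is invertible. By the facts recalled above, every $p_x(a,-a')$ is stable.

Write $p_{x-1}=q_{00}+q_{10}a_x+q_{01}a'_x+q_{11}a_xa'_x$. The inequality for stable polynomials gives $q_{10}q_{01}\le q_{00}q_{11}$ at all real values of the other variables. At $a=\eta e^{-h}$ and $a'=\eta e^h$, it follows that
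\[
\inf_{h_x}p_{x-1}=q_{00}+2\eta\sqrt{q_{10}q_{01}}+\eta^2q_{11}\le q_{00}+\eta(q_{00}+q_{11})+\eta^2q_{11}=(1+\eta)\,p_x .
\]
Iterating proves \eqref{capacity}.

\emph{Step 2: averaging the principal minors.} Let $W_x$ be the sum in \eqref{capacity} restricted to $R\subset\{1,\dots,x\}$, so that $W_0=e^L$. As a function of $V_x$, the sum $W_{x-1}$ has the form $\alpha(|V_x-c|^2+b)$ with $b\ge0$, where
\[
\alpha=\sum_{R\subset\{1,\dots,x-1\}}\eta^{|R|}\,\big|\det Y_{(R\cup\{x\})^c,(R\cup\{x\})^c}\big|^2 .
\]
Moreover $W_x=W_{x-1}+\eta\alpha$. By \eqref{neg},
\[
\E\log\frac{W_x}{W_{x-1}}\le\sup_c\E\log\Big(1+\frac\eta{|V_x-c|^2}\Big)\le C\sqrt\eta .
\]
Summing over $x$ and using \eqref{capacity}, we obtain for $\eta\le1$
\begin{equation}\label{quenched}
\E\inf_hL_{\eta,h}\le\E L+CN\sqrt\eta .
\end{equation}

\emph{Step 3: concentration of all minors.} Consider a pair $(S,T)$ whose minor is not identically zero. That minor is then almost surely nonzero, and we set $X=X_{ST}=\log|\det Y_{S^c,T^c}|^2$. The rows of $Y$ are independent. Given all rows except the row $x$, the minor equals $w_0+w_1\xi+w_2V_x$, where $\xi$ is a standard complex Gaussian variable independent of $V_x$. Divide it by $\max_i|w_i|$ and call the result $U$. Then $\E|U|\le C$.

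After this normalization, let $\varepsilon=\max(|w_1|,|w_2|)$, and let $r\le1/2$. The bound on the densities gives $\Prob(|U|\le r)\le Cr^2/\varepsilon^2$. If $\varepsilon<1$, then $|w_0|=1$, and Chebyshev's inequality also gives $\Prob(|U|\le r)\le C\varepsilon^2$. In all cases $\Prob(|U|\le r)\le Cr$, and so
\[
\E\exp\big(\tfrac14\big|\log|U|^2\big|\big)\le C .
\]
By induction on the number of random rows, this shows that $X$ is integrable. It also shows that, if $X'$ is obtained by resampling the row $x$, then $e^{|X-X'|/4}$ has conditional mean at most $C^2$ given the other rows. By Jensen's inequality, the same conditional bound holds for the martingale differences of $X$ along the rows. As these differences are centered, we obtain
\begin{equation}\label{mgf}
\E e^{\lambda(X-\E X)}\le e^{CN\lambda^2},\qquad|\lambda|\le1/8 .
\end{equation}

\emph{Step 4: a deterministic choice of $h$.} Let $\Lambda=\frac12\log(1/\eta)$ and $\lambda=\Lambda^{-1/2}\le1/8$. Over the pairs of Step 3, set
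\[
R_\pm=\max_{S,T}\big(\pm(X_{ST}-\E X_{ST})-\Lambda|S|\big).
\]
By \eqref{mgf},
\[
\E e^{\lambda R_\pm}\le e^{CN\lambda^2}\sum_n\binom Nn^2e^{-\lambda\Lambda n}\le e^{CN\lambda^2}\big(1+e^{-\lambda\Lambda/2}\big)^{2N}.
\]
Hence $\E R_\pm\le N\big(C\lambda+2\lambda^{-1}e^{-\lambda\Lambda/2}\big)\le CN\Lambda^{-1/2}$. Now introduce the deterministic function
\[
\mathcal F(h)=\log\sum_{S,T}\eta^{2|S|}\exp\big(\Lambda|S|+h(T)-h(S)+\E X_{ST}\big).
\]
Compare it term by term with \eqref{expandh}. Since $\eta e^\Lambda=\sqrt\eta$, we have for all $h$ simultaneously
\[
L_{\eta,h}\le\mathcal F(h)+R_+,\qquad\mathcal F(h)\le L_{\sqrt\eta,h}+R_- .
\]
Therefore
\[
\E L_\eta\le\inf_h\mathcal F(h)+\E R_+\le\E\inf_hL_{\sqrt\eta,h}+\E R_-+\E R_+ .
\]
By \eqref{quenched}, the right side is at most $\E L+CN(\eta^{1/4}+\Lambda^{-1/2})$, which proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} M.~Aizenman and S.~Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015); arXiv:1312.7769.
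\bibitem{AWe} M.~Aizenman and J.~Wehr, Rounding effects of quenched randomness on first-order phase transitions, \emph{Comm. Math. Phys.} 130 (1990).
\bibitem{AOG} N.~Anari and S.~Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization, \emph{STOC} 2017; arXiv:1702.02937.
\bibitem{BBP} P.~Bousseyroux, J.-P.~Bouchaud and M.~Potters, Distribution of the diagonal entries of the resolvent of a complex Ginibre matrix, arXiv:2411.19266.
\bibitem{Br} P.~Br\"and\'en, Polynomials with the half-plane property and matroid theory, \emph{Adv. Math.} 216 (2007).
\bibitem{CM} J.~T.~Chalker and B.~Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, \emph{Phys. Rev. Lett.} 81 (1998).
\bibitem{FZ} J.~Feinberg and A.~Zee, Non-Hermitian random matrix theory: method of Hermitian reduction, \emph{Nuclear Phys. B} 504 (1997).
\bibitem{Fy} Y.~V.~Fyodorov, On statistics of bi-orthogonal eigenvectors in real and complex Ginibre ensembles, \emph{Comm. Math. Phys.} 363 (2018).
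\bibitem{HN} N.~Hatano and D.~R.~Nelson, Localization transitions in non-Hermitian quantum mechanics, \emph{Phys. Rev. Lett.} 77 (1996).
\bibitem{JN} R.~A.~Janik, W.~N\"orenberg, M.~A.~Nowak, G.~Papp and I.~Zahed, Correlations of eigenvectors for non-Hermitian random-matrix models, \emph{Phys. Rev. E} 60 (1999).
\bibitem{Ki} C.~O.~Kiselman, The partial Legendre transformation for plurisubharmonic functions, \emph{Invent. Math.} 49 (1978).
\bibitem{MO} A.~Maltsev and M.~Osman, Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries, \emph{Probab. Theory Related Fields} 193 (2025).
\bibitem{Os} M.~Osman, Universality for diagonal eigenvector overlaps of non-Hermitian random matrices, \emph{Electron. J. Probab.} 31 (2026); arXiv:2409.16144.
\bibitem{Pa} D.~Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{Ro} T.~Rogers, Universal sum and product rules for random matrices, \emph{J. Math. Phys.} 51 (2010); arXiv:0912.2499.
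\bibitem{SV} D.~Straszak and N.~K.~Vishnoi, Real stable polynomials and matroids: optimization and counting, \emph{STOC} 2017.
\bibitem{WSW} H.-Y.~Wang, F.~Song and Z.~Wang, Amoeba formulation of non-Bloch band theory in arbitrary dimensions, \emph{Phys. Rev. X} 14 (2024).
\end{thebibliography}

\end{document}
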